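\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\corank}{corank}

\title{Unique Nash Equilibria in Multiagent Matrix Games\\ with Discrete Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bailey determined the dimensions for which almost every unconstrained zero-sum, coordination, or general polymatrix game has a unique Nash equilibrium.
We show that this characterization does not depend on the payoffs being continuous.
For independent payoffs whose atoms are bounded away from one, such as fair coin flips, the same conditions give a unique equilibrium except with probability exponentially small in the total dimension.
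We also treat arbitrary interaction networks, with constants that depend on neither the network nor the number of agents.
\end{abstract}

\section{Introduction}

A game makes a definite prediction when it has exactly one equilibrium, and several convergence proofs for learning dynamics assume that it does, e.g., \cite{DP}.
Bailey \cite{Bailey} determined when this assumption is generic in unconstrained polymatrix games.
Suppose that agent $i$ chooses a vector in $\R^{k_i}$, that all pairs of agents interact, and that $K=\sum_i k_i$.
Then almost every coordination or general game has a unique equilibrium if and only if $k_i\le K/2$ for all $i$.
For zero-sum games, $K$ must also be even.

Here ``almost every'' refers to Gaussian payoffs.
Payoffs that record wins and losses, counts, or rounded prices lie in a null set, about which the theorem is silent.
The Schwartz--Zippel lemma \cite{Schwartz} helps only if each payoff is drawn from more than $K$ values.
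In this paper, we show that two values are enough.

The question is whether a discrete random matrix with prescribed zero blocks is invertible, and much is known when there are no such blocks.
Kahn, Koml\'os and Szemer\'edi \cite{KKS} proved that a matrix of independent signs is singular with exponentially small probability.
This was extended to general independent entries in \cite{BVW,HKS}, which settles games with two agents.
Bounds for larger corank are due to Hunter, Kwan, Sauermann and Sawhney \cite{HKSS} for signs and to Polavarapu \cite{Pol} in general.
For symmetric matrices, Costello, Tao and Vu \cite{CTV} proved a polynomial bound, and Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} proved an exponential bound for signs.
Liang, Yu and Yu \cite{LYY} obtained an exponential bound assuming only that the entries above the diagonal are independent with atoms bounded away from one.
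This covers coordination games in which all pairs interact and every $k_i$ equals $1$.
The sharp rates for independent and symmetric signs are found in \cite{Tik,OAI}.

For skew-symmetric matrices of even order with identically distributed integer entries, invertibility with probability tending to one follows from work of Nguyen and Wood \cite{NW}; we know of no earlier exponential bound.
In a different model, Zhou \cite{Zhou} proves exponentially likely uniqueness for two-agent zero-sum games over simplices.

The symmetric and skew-symmetric results above require a random entry for every pair of coordinates.
In a game with $n$ agents, no set of more than $n$ coordinates has this property, however large $K$ is.

\subsection{Our Contributions}

Let the free payoff entries be independent, and suppose that none takes any single value with probability above $1-\delta$.
We assume nothing about moments, and the entries may have different laws.
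Below, $c$ and $C$ are positive constants that depend only on $\delta$.

Our main result is that, in each of the three classes and for every choice of dimensions satisfying Bailey's conditions,
\[
\PP(\text{the game has a unique Nash equilibrium})\ \ge\ 1-Ce^{-cK}
\]
(Theorem \ref{thm:complete}).
The exponent has the best possible order.
When the conditions fail and the linear costs are also random, the same lower bound holds for the probability that there is no equilibrium at all (Theorem \ref{thm:costs}).

We deduce this from results for arbitrary interaction networks (Theorems \ref{thm:CG} and \ref{thm:ZS}).
For each class, network, and choice of dimensions, either no game has a unique equilibrium, or uniqueness fails with probability at most $C\sum_i e^{-ck_i}$.
The sum may be restricted to any vertex cover of the network.
A classical matching condition decides between the two alternatives; our contribution is the probability bound.
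It shows that dimensions of order $\log n$ suffice on every network that meets the condition, and this order is necessary on networks of bounded degree.

All of these results rest on one statement about matrices (Theorem \ref{thm:block}).
If an \emph{arbitrary} symmetric or skew-symmetric matrix of order $2m$ is perturbed at random in a single off-diagonal $m\times m$ block and its transpose, then it is invertible with probability at least $1-Ce^{-cm}$.

\section{Notation}\label{sec:notation}

Agent $i\in[n]$ selects $x_i\in\R^{k_i}$ and receives $x_i^\intercal(-b_i+\sum_{j\ne i}A^{(ij)}x_j)$.
We collect the blocks $A^{(ij)}$, with $A^{(ii)}=0$, in a $K\times K$ matrix $A$, and the costs in a vector $b$.
The game is \emph{zero-sum} if $A^\intercal=-A$, a \emph{coordination} game if $A^\intercal=A$, and \emph{general} if no relation is imposed.
Each utility is linear in the agent's own strategy, so the Nash equilibria are the solutions of $Ax=b$.
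In particular, there is exactly one if and only if $A$ is invertible \cite[Lemmas 1 and 2]{Bailey}.

A game is played on the \emph{network} $\Gamma$, a graph on $[n]$, if $A^{(ij)}=0$ whenever $ij$ is not an edge.
The \emph{coordinate graph} $\Gamma[k]$ has the $K$ coordinates as vertices, two being adjacent when their agents are adjacent.
A \emph{vertex cover} is a set of agents meeting every edge of $\Gamma$.

Fix $\delta\in(0,1)$.
A real random variable $\xi$ is \emph{spread} if $\PP(\xi=z)\le1-\delta$ for every $z$.
In a \emph{random game} on $\Gamma$, the free entries of $A$ are independent and spread.
There is one free entry for each edge of $\Gamma[k]$ in the zero-sum and coordination classes, and there are two in the general class.
The constants $c,C$ may change from line to line.
In proving a bound $Ce^{-cm}$, we may assume that $m$ is large.

It suffices to prove our exponential bounds for finitely supported variables, and we make this assumption in their proofs.
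Indeed, write $\xi=Q(U)$, where $Q$ is the quantile function and $U$ is uniform on $(0,1)$, and let $t=\lfloor1/\delta\rfloor+1$.
Given the fractional part of $tU$, the variable $\xi$ is uniform on a list of $t$ numbers.
The first and last differ, since $Q$ cannot be constant on an interval of length $1-1/t>1-\delta$.
Conditioning in this way only replaces $\delta$ by $1/t$.

For a graph $G$, a symmetric or skew-symmetric matrix $M$ indexed by its vertices is \emph{$G$-random} if the entries on the edges of $G$, one per edge, are independent and spread, and all other entries are arbitrary constants.
We write $M_{S,T}$ for a submatrix and $M[S]=M_{S,S}$.
If $M[S]$ is invertible, let
\[
M/S=M[S^c]-M_{S^c,S}\,M[S]^{-1}M_{S,S^c}.\tag{Schur Complement}
\]
Then $\det M[S\cup T]=\det M[S]\cdot\det (M/S)[T]$ for $T\subseteq S^c$.
Conditioned on the rows in $S$, the subtracted term is constant, so $M/S$ is $(G-S)$-random and has the same symmetry as $M$.
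This remains true if $S$ is built by a procedure that consults only rows whose indices are already in $S$.

\section{A Roadmap for Discrete Payoffs}\label{sec:roadmap}

For continuous payoffs, one invertible example proves generic uniqueness.
For discrete payoffs, we instead cut the coordinate graph into balanced complete bipartite pieces and eliminate them one at a time.
Each elimination shifts the remaining entries in a way we do not control, so the following theorem must allow arbitrary constants.

\begin{theorem}\label{thm:block}
A symmetric or skew-symmetric $K_{m,m}$-random matrix is singular with probability at most $Ce^{-cm}$.
\end{theorem}

We first show how the theorem is used.

\begin{proposition}\label{prop:tiles}
Suppose that $\Gamma[k]$ has a perfect matching, and let $\mathcal C$ be a vertex cover of $\Gamma$.
A symmetric or skew-symmetric $\Gamma[k]$-random matrix $M$ is singular with probability at most $C\sum_{i\in\mathcal C}e^{-ck_i}$.
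\end{proposition}

\begin{proof}
We assign each edge of the matching to one of its two agents.
If only one of them is in $\mathcal C$, that agent receives it.
The remaining edges form a multigraph on $\mathcal C$.
Orient it so that in-degree and out-degree differ by at most one at every agent; to do so, join the agents of odd degree to a new vertex and follow Euler tours.
Assign each of these edges to its tail.

Agent $i\in\mathcal C$ receives $m_i\ge\lfloor k_i/2\rfloor$ edges.
Their endpoints form a set $S_i$ of $m_i$ coordinates of $i$ and $m_i$ coordinates of neighbors of $i$, so $S_i$ spans a copy of $K_{m_i,m_i}$.
The sets $S_i$ partition the coordinates.

Let $S$ be the union of the sets preceding $S_i$, and suppose that $M[S]$ is invertible.
Condition on all entries outside the copy of $K_{m_i,m_i}$.
Then $(M/S)[S_i]$ is $K_{m_i,m_i}$-random, so $M[S\cup S_i]$ is singular with probability at most $Ce^{-cm_i}$ by Theorem \ref{thm:block}.
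Now sum over $i$.
\end{proof}

The rest of this section proves Theorem \ref{thm:block}.

\subsection{Tools for Establishing Invertibility}

\begin{lemma}[Odlyzko's Bound \cite{Odl}]\label{lem:odl}
A vector of $N$ independent spread entries lies in a given subspace of dimension $d$ with probability at most $(1-\delta)^{N-d}$.
\end{lemma}

\begin{proof}
On the subspace, some $d$ coordinates determine the others. Condition on them.
\end{proof}

The \emph{$\mu$-lazy version} of $\xi$ is $\beta(\xi'-\xi'')$, where $\xi',\xi''$ are copies of $\xi$, the variable $\beta$ is Bernoulli with mean $\mu$, and all three are independent of each other and of everything else.
It is nonzero with probability at least $\mu\delta$ if $\xi$ is spread.
Comparison with lazy variables goes back to \cite{Hal,KKS}, and the idea of gaining a factor exponential in the dimension is from \cite{HKSS}.

\begin{lemma}\label{lem:lazy}
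Let $\xi_j$ be finitely many independent spread variables with $\mu$-lazy versions $\eta_j$, and let $u_j$ and $z$ be vectors in a real vector space.
\begin{itemize}
\item[(a)] If $\mu=1/2$, then $\PP(\sum\xi_ju_j=z)\le\PP(\sum\eta_ju_j=0)$.
\item[(b)] For each $\gamma\in(0,1)$ there are $L$ and $\mu>0$, depending only on $\gamma$ and $\delta$, with the following property.
If the list $(u_j)$ contains $L$ disjoint linearly independent families of size $h\ge1$, then
$\PP(\sum\xi_ju_j=z)\le\gamma^h\,\PP(\sum\eta_ju_j=0)$.
\end{itemize}
\end{lemma}

\begin{proof}
The possible values of the vectors $\xi_ju_j$ generate a free abelian group of finite rank.
Its homomorphisms $\chi$ to $\R/\Z$ form a torus, which we equip with Haar probability measure $|\cdot|$.
Put
\[
\psi_j(\chi)=1-\bigl|\EE e^{2\pi i\chi(\xi_ju_j)}\bigr|^2=2\,\EE\sin^2\bigl(\pi\chi((\xi_j'-\xi_j'')u_j)\bigr).
\]
By Fourier inversion,
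\[
\PP\Bigl(\sum\xi_ju_j=z\Bigr)\le\int\prod_j(1-\psi_j)^{1/2},
\qquad
\PP\Bigl(\sum\eta_ju_j=0\Bigr)=\int\prod_j(1-\mu\psi_j).
\]
Part (a) follows from $\sqrt{1-\psi}\le1-\psi/2$.

For (b), let $\Psi=\sum\psi_j$ and $T_s=\{\Psi\le s\}$.
Choose an integer $\ell$ with $4/\sqrt\ell\le\gamma/2$, and then an integer $L$ with $e^{-\delta L/(8\ell^2)}\le\gamma/2$.
Since $\sqrt\Psi$ is subadditive, a sum of $\ell$ elements of $T_s$ lies in $T_{\ell^2s}$.
We claim that
\begin{equation}\label{eq:growth}
|T_s|\le(\gamma/2)^h\,|T_{\ell^2s}|\qquad\text{for } s\le s_0:=\delta Lh/(2\ell^2).
\end{equation}

Pick one of the $L$ families uniformly at random.
For each $j$ in it, sample $g_j=(\xi_j'-\xi_j'')u_j$ conditioned on $\xi_j'\ne\xi_j''$.
Call $j$ \emph{bad} for $\chi$ if $\chi(g_j)$ is at distance at least $1/(2\ell)$ from $0$.
As $\sin\pi a\ge2a$ on $[0,1/2]$, this has probability at most $\ell^2\psi_j(\chi)/(2\delta)$.
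For $\chi\in T_s$, the expected number of bad indices is therefore at most $h/4$.
With probability at least $1/2$, there are then $h'=\lceil h/2\rceil$ indices that are not bad.
By averaging and the pigeonhole principle, we can fix $h'$ linearly independent vectors $g_j$ such that the map $\phi(\chi)=(\chi(g_j))_j$ satisfies
\[
|T_s\cap\phi^{-1}(Q)|\ge2^{-h-1}|T_s|,\qquad Q=\bigl(-\tfrac1{2\ell},\tfrac1{2\ell}\bigr)^{h'}.
\]

By linear independence, $\phi$ is a homomorphism onto $(\R/\Z)^{h'}$.
Let $f_s(a)$ be the normalized measure of $T_s$ within the coset $\phi^{-1}(a)$.
If that coset contains a point $\chi_0\in T_s$, then translation by $(\ell-1)\chi_0$ carries $T_s\cap\phi^{-1}(a)$ into $T_{\ell^2s}\cap\phi^{-1}(\ell a)$.
Hence $f_{\ell^2s}(\ell a)\ge f_s(a)$.
Integrating over $Q$ gives $|T_{\ell^2s}|\ge\ell^{h'}2^{-h-1}|T_s|$, which proves \eqref{eq:growth}.

For $s>s_0$ we have $e^{-s/4}\le(\gamma/2)^h$.
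Combining the two ranges,
\[
\int e^{-\Psi/2}=\frac12\int_0^\infty e^{-s/2}|T_s|\,ds
\le\frac{(\gamma/2)^h}{2}\int_0^\infty e^{-s/4}|T_{\ell^2s}|\,ds
\le\gamma^h\int e^{-\Psi/(4\ell^2)}.
\]
Take $\mu=1/(8\ell^2)$, and use $\sqrt{1-\psi}\le e^{-\psi/2}$ and $e^{-2\mu\psi}\le1-\mu\psi$.
\end{proof}

The next lemma is known.
We include a short proof, which uses the recursive strategy of Hunter, Kwan and Sauermann \cite{HKS}.

\begin{lemma}[Corank for Independent Entries \cite{HKSS,Pol}]\label{lem:corank}
If $H$ is an $N\times N$ matrix with independent spread entries, then $\PP(\corank H\ge\kappa)\le e^{-c\kappa N}$ for all integers $\kappa\ge0$.
\end{lemma}

\begin{proof}
Let $F(N,\kappa)$ be the supremum of this probability.
We induct on $N$, and may assume $1\le\kappa\le N$.
Exposing the diagonal entries last, one at a time, shows that all leading principal minors are nonzero with probability at least $\delta^N$.
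Thus a small enough $c$ handles bounded $N$, and we take $N$ large.

Put $h=\lceil\kappa/2\rceil$.
Let $\mathcal B$ be the event that some set of $\lfloor\theta N\rfloor$ rows, or of $\lfloor\theta N\rfloor$ columns, has rank at most $\lfloor\theta N\rfloor-h$.
For a small constant $\theta>0$, Lemma \ref{lem:odl} gives
\[
\PP(\mathcal B)\le2\binom N{\lfloor\theta N\rfloor}2^{\theta N}(1-\delta)^{h(1-\theta)N}\le e^{-\delta\kappa N/4}.
\]
Take $L,\mu$ from Lemma \ref{lem:lazy}(b) with $\gamma=(\theta/(4e))^2$.
If $\kappa\ge\theta N/L$, then choosing $N-\kappa$ spanning rows gives $F(N,\kappa)\le2^N(1-\delta)^{\kappa^2}$, which suffices.
So assume $L\kappa<\theta N$.

Suppose that $\corank H\ge\kappa$ and $\mathcal B$ fails.
The left kernel is supported on the rows that lie in the span of the other rows, so there are more than $\theta N$ such rows.
Moreover, the coordinate functionals on $\ker H$ contain $L$ disjoint independent families of size $h$.
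Otherwise, greedy selection would stop with the unselected functionals spanning at most $h-1$ dimensions.
A subspace of $\ker H$ of dimension at least $\kappa-h+1\ge h$ would then be supported on the fewer than $Lh$ selected indices, and $\mathcal B$ would hold.

Consequently, more than $\theta N$ of the following events $\mathcal A_i$ occur: after row $i$ is deleted, the kernel has dimension at least $\kappa$, has $L$ such families, and is orthogonal to row $i$.
Condition on the other rows and apply Lemma \ref{lem:lazy}(b).
This gives $\PP(\mathcal A_i)\le\gamma^h\PP(\corank H^\eta\ge\kappa)$, where $H^\eta$ has row $i$ replaced by its lazy version $\eta$.

Now condition on $\eta$.
If some $\eta_j\ne0$, condition also on column $j$ and pivot on $\eta_j$.
The last probability is then at most $F(N-1,\kappa)$.
If $\eta=0$, which has probability at most $e^{-\mu\delta N}$, then deleting row $i$ and one column leaves corank at least $\kappa-1$.
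Therefore
\[
F(N,\kappa)\le e^{-\delta\kappa N/4}+\frac1\theta\Bigl(\frac\theta{4e}\Bigr)^{\kappa}\Bigl[F(N-1,\kappa)+e^{-\mu\delta N}F(N-1,\kappa-1)\Bigr].
\]
If $c\le\min\{\delta/8,\mu\delta\}$, each term in the bracket is at most $e^\kappa e^{-c\kappa N}$ by induction.
Both summands are then at most $\frac12e^{-c\kappa N}$.
\end{proof}

From here to the end of the section, $M$ is $K_{m,m}$-random, with sides $V_1,V_2$ and index set $V=V_1\cup V_2$.
A subset of $V$ is \emph{balanced} if it meets the two sides in equally many elements.

\begin{lemma}\label{lem:sparse}
There is a constant $\theta_0\in(0,1)$ such that the following holds for every fixed subspace $\mathcal Y\subseteq\R^V$ of dimension at most $3$.
With probability at least $1-Ce^{-cm}$, every balanced $R$ with $|R|\le\theta_0m$ satisfies:
\begin{itemize}
\item[(i)] no nonzero vector $w$ supported on $R$ has $Mw\in\mathcal Y$;
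\item[(ii)] $M_{R',R}$ is invertible for some balanced $R'$ with $|R'|=|R|$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $R$, and put $R_i=R\cap V_i$ and $r=|R_i|$.
The blocks $H_1=M_{V_1\setminus R_1,R_2}$ and $H_2=M_{V_2\setminus R_2,R_1}$ use disjoint sets of edges, so they are independent.

Suppose that (i) fails for a vector $w$ that is nonzero on $R_2$.
Then the columns of $H_1$ are dependent modulo a fixed subspace of dimension at most $r+3$, spanned by the projection of $\mathcal Y$ and the columns of $M_{V_1\setminus R_1,R_1}$.
By Lemma \ref{lem:odl}, this has probability at most $r(1-\delta)^{m-3r-2}$.
The same bound applies with the sides exchanged.

For (ii), the same bound shows that $H_1$ is unlikely to have rank below $r$.
Choose $r$ rows on which it is invertible, and use them to clear the columns $R_2$ in the rows $V_2\setminus R_2$.
This shifts $H_2$ by a function of $H_1$.
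By the same bound once more, the shifted block has rank $r$ and supplies the other $r$ rows.

The total failure probability is at most $\sum_{r\le\theta_0m/2}\binom mr^24r(1-\delta)^{m-3r-2}$, which is at most $Ce^{-cm}$ for small $\theta_0$.
\end{proof}

\subsection{Skew-Symmetric Matrices}

A singular skew-symmetric matrix of even order has a nonzero kernel vector vanishing at any prescribed coordinate.
This makes singularity a linear condition on one row, so a recursion in the style of \cite{HKS} is again available.

\begin{proof}[Proof of Theorem \ref{thm:block} for skew-symmetric matrices]
Let $f(m)$ be the supremum of the singularity probability.
Take $L,\mu$ from Lemma \ref{lem:lazy}(b) with $\gamma=\theta_0/8$.
We first show that, with probability at least $1-Ce^{-cm}$, every nonzero vector in $\ker M$ has
\begin{equation}\label{eq:support}
\text{more than $\theta_0m/2$ nonzero entries, and more than $L$ on each side.}
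\end{equation}
The first part is Lemma \ref{lem:sparse}(i) with $\mathcal Y=\{0\}$.

For the second, fix $J\subseteq V_2$ with $|J|=L$.
For each $j\in J$ in turn, expose row $j$ and choose an unused $u\in V_1$ for which the current $(j,u)$ entry is nonzero.
The principal block on $\{j,u\}$ is invertible, so we expose row $u$ and pass to the Schur complement.
This procedure fails with probability at most $L(1-\delta)^{m-L}$.
Let $J'\subseteq V_1$ be the set of chosen indices.

The block of $M/(J\cup J')$ with rows $V_2\setminus J$ and columns $V_1\setminus J'$ has independent spread entries.
By Lemma \ref{lem:corank}, it is invertible except with probability $e^{-c(m-L)}$.
In that case $M_{V_2\cup J',V_1\cup J}$ is invertible, so no nonzero kernel vector is supported on $V_1\cup J$.
A union bound over the at most $2m^L$ choices of $J$ on either side proves \eqref{eq:support}.

For $u\in V$, the matrix $M[V\setminus\{u\}]$ is skew-symmetric of odd order.
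Choose a nonzero vector $w^u$ in its kernel, as a function of that matrix alone, and extend it by $w^u_u=0$.
Then $Mw^u$ is supported on $u$.
Let $\mathcal A_u$ be the event that $Mw^u=0$ and that $w^u$ has at least $L$ nonzero entries on the side opposite to $u$.

Suppose that $Mz=0$ with $z\ne0$, and that \eqref{eq:support} holds.
Since $z^\intercal Mw^u=0$, we have $Mw^u=0$ whenever $z_u\ne0$.
Hence more than $\theta_0m/2$ of the events $\mathcal A_u$ occur, and
\[
\PP(\det M=0)\le Ce^{-cm}+\frac2{\theta_0m}\sum_{u\in V}\PP(\mathcal A_u).
\]

Let $\eta$ consist of the $\mu$-lazy versions of the $m$ random entries of row $u$, with zeros elsewhere.
Conditioning on $M[V\setminus\{u\}]$ and applying Lemma \ref{lem:lazy}(b) with $h=1$ gives $\PP(\mathcal A_u)\le\gamma\PP(\eta^\intercal w^u=0)$.
If $\eta^\intercal w^u=0$, then replacing row $u$ by $\eta^\intercal$ and column $u$ by $-\eta$ produces a singular matrix.
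Given $\eta$ with $\eta_j\ne0$, and given row $j$, the Schur complement of $\{u,j\}$ in this matrix is skew-symmetric and $K_{m-1,m-1}$-random.
Thus
\[
\PP(\eta^\intercal w^u=0)\le\PP(\eta=0)+f(m-1)\le e^{-\mu\delta m}+f(m-1).
\]
We obtain $f(m)\le\frac12f(m-1)+Ce^{-cm}$, and iterating proves the theorem.
\end{proof}

\subsection{Symmetric Matrices}

A symmetric determinant is quadratic in each row, so we need a different argument.
We first show that $M^{-1}$ remains nondegenerate when tested against random vectors that are spread on nearly all of $V$.
As in \cite{CJMS}, we compare $M$ with a lazy matrix whose diagonal blocks vanish.
We then bound the resulting sum over vectors by Lemma \ref{lem:corank}.

\begin{proposition}\label{prop:inverse}
There is a constant $\varepsilon\in(0,1)$ with the following property.
Let $M$ be symmetric and $K_{m,m}$-random, let $1\le t\le3$, and let $Y\in\R^{V\times t}$ be a fixed matrix of rank $t$.
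Let $X\in\R^{V\times t}$ be independent of $M$ and have independent entries, all but at most $\varepsilon m$ in each column being spread.
Then
\[
\PP\bigl(M\text{ is invertible and }\det(X^\intercal M^{-1}Y)=0\bigr)\le Ce^{-cm}.
\]
\end{proposition}

\begin{proof}
Write $X=[X'\ x]$ and $Y=[Y'\ y]$, and put
\[
B=\begin{bmatrix}M&Y'\\X'^\intercal&0\end{bmatrix}.
\]
This matrix is indexed by $V\cup E$, where $|E|=t-1$; for $t=1$ it is $M$.
When $B$ is invertible, define $(v,s)\in\R^V\oplus\R^E$ by $B(v,s)=(y,0)$.
If $M$ is also invertible, then $X^\intercal M^{-1}Y(-s,1)=X^\intercal v=(0,x^\intercal v)$, and so
\[
\det(X^\intercal M^{-1}Y)=\det(X'^\intercal M^{-1}Y')\cdot x^\intercal v.
\]
Also, $\det B=\pm\det M\det(X'^\intercal M^{-1}Y')$ whenever $M$ is invertible.
By induction on $t$, it therefore suffices to fix $X'$ and bound the probability that $B$ is invertible and $x^\intercal v=0$.
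Every event below that mentions $v$ is understood to include the invertibility of $B$.

\textbf{A comparison inequality.}
Let $\widetilde M$ be the symmetric matrix, independent of $M$, that has the $\frac12$-lazy versions of the entries of $M$ on the edges of $K_{m,m}$ and zeros elsewhere.
For $T\subseteq V$, obtain $\widetilde M_T$ by setting the rows and columns in $T$ to zero, and let
\[
p_T(w)=\PP(\widetilde M_Tw=0).
\]
Each lazy entry vanishes with probability at least $1/2$, so
\begin{equation}\label{eq:crude}
0<p_T(w)\le2^{m|T|}p_\emptyset(w).
\end{equation}

Say that $T$ \emph{pins} a subspace $U\subseteq\R^V$ if the rows of $B$ in $T\cup E$ define an injective map on $U\oplus\R^E$.
For fixed $T$ and $U$, we claim that
\begin{equation}\label{eq:pin}
\EE\left[\frac{\one\{v\in U,\ T\text{ pins }U\}}{p_T(v)}\right]\le1.
\end{equation}
Condition on the rows of $M$ in $T$, which decide whether $T$ pins $U$.
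If it does, at most one $(w,s')\in U\oplus\R^E$ satisfies the equations of $B(w,s')=(y,0)$ indexed by $T\cup E$.
The event $v\in U$ then forces $v=w$ and $Mw=y-Y's'$.
Up to a constant vector, $Mw$ is the sum of $M_{ij}(w_je_i+w_ie_j)$ over the edges $ij$ avoiding $T$.
By Lemma \ref{lem:lazy}(a), the conditional probability of that equation is at most $p_T(w)$.
This proves \eqref{eq:pin}.

We now fix the constants.
The lazy entries have atoms at most $1-\delta/2$; let $c_0\le1$ be the constant of Lemma \ref{lem:corank} for such entries.
Let $N_\theta$ be the number of subsets of $V$ of size at most $\theta m$, and choose a constant $\theta\in(0,\theta_0]$ with $N_\theta^2\le e^{c_0m/8}$.
Put
\[
q=e^{c_0m/40},\qquad\alpha=c_0\theta/40,\qquad\varepsilon=\alpha/2.
\]
Call $w$ \emph{structured} if $p_\emptyset(w)\ge e^{-\alpha m^2}$.

\textbf{The vector $v$ is rarely structured.}
For structured $w$, let $R(w)$ be a balanced set maximizing $p_R(w)q^{-|R|}$, with ties broken by a fixed rule.
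Comparison with the empty set gives $|R(w)|\le\theta m$.
Fix a balanced $R$ with $|R|\le\theta m$.
Let $\mathcal E_R$ be the event that $v$ is structured, that $R(v)=R$, and that the conclusions of Lemma \ref{lem:sparse} hold with $\mathcal Y$ the column space of $Y$.

Let $U=\ker\widetilde M_R$.
Since $\PP(v\in U\mid M)=p_R(v)$,
\begin{equation}\label{eq:swap}
\PP(\mathcal E_R)=\EE\left[\frac{\one\{\mathcal E_R,\ v\in U\}}{p_R(v)}\right].
\end{equation}
We have $\R^R\subseteq U$ and $\dim U=|R|+2\kappa$, where $\kappa$ is the corank of the square block of $\widetilde M$ with rows $V_1\setminus R$ and columns $V_2\setminus R$.
This block has order at least $m/2$, so $\PP(\kappa=j)\le e^{-c_0jm/2}$.

Suppose that $\mathcal E_R$ holds and $v\in U$.
The vector $Mv=y-Y's$ is a nonzero element of $\mathcal Y$.
By Lemma \ref{lem:sparse}(i), $v$ is not supported on $R$, and hence $\kappa\ge1$.
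The rows $R'$ from Lemma \ref{lem:sparse}(ii) are independent as functionals on $U\oplus\R^E$.
Since $B$ is invertible, adding $2\kappa+|E|\le4\kappa$ further rows gives an injective map.
At most $4\kappa$ more restore the balance.
Thus $U$ is pinned by a balanced set $T$ with $|T|\le|R|+8\kappa$.
By the maximality of $R=R(v)$,
\[
p_T(v)\le q^{8\kappa}p_R(v).
\]

There are at most $N_\theta(2m+1)^{8\kappa}$ candidates for $T$.
In \eqref{eq:swap}, condition on $\widetilde M$, which fixes $U$ and $\kappa$, and apply \eqref{eq:pin} to each candidate.
For large $m$, this gives
\[
\PP(\mathcal E_R)\le N_\theta\sum_{j\ge1}e^{-c_0jm/2}\bigl((2m+1)q\bigr)^{8j}\le N_\theta e^{-c_0m/4}.
\]
Summing over $R$ and adding the exceptional probability of Lemma \ref{lem:sparse}, we find that $v$ is structured with probability at most $Ce^{-cm}$.

\textbf{An unstructured $v$ is rarely orthogonal to $x$.}
Let $\mathcal D$ be the event that $v$ is not structured, and fix a subspace $W$ of dimension at most $\alpha m$.
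When $B$ is invertible, some set $T$ with $|T|\le\alpha m+2$ pins $W$.
By \eqref{eq:crude} and \eqref{eq:pin}, for large $m$,
\begin{equation}\label{eq:W}
\PP(\mathcal D,\ v\in W)\le4^m\,2^{m(\alpha m+2)}e^{-\alpha m^2}\le e^{-\alpha m^2/4}.
\end{equation}
Let $\Xi$ be a $2m\times2m$ matrix, independent of $M$, whose rows are independent copies of $x^\intercal$.
Delete its at most $\alpha m/2$ non-spread columns and equally many rows.
Lemma \ref{lem:corank}, applied to what remains, shows that $\dim\ker\Xi>\alpha m$ with probability at most $e^{-cm^2}$.
By Jensen's inequality and \eqref{eq:W} with $W=\ker\Xi$,
\[
\PP(\mathcal D,\ x^\intercal v=0)^{2m}\le\EE\bigl[\one_{\mathcal D}\,\PP(x^\intercal v=0\mid M)^{2m}\bigr]=\PP(\mathcal D,\ \Xi v=0)\le2e^{-cm^2}.
\]
Taking the $2m$-th root completes the proof.
\end{proof}

A new row of a bipartite matrix is random on only one side, so Proposition \ref{prop:inverse} does not apply to it directly.
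We therefore add one row on each side and combine the two, using the decoupling method of \cite{CTV}.

\begin{proposition}\label{prop:step}
Let $\widehat M$ be symmetric and $K_{m+1,m+1}$-random, and obtain $M$ by deleting one index from each side.
The probability that $M$ is invertible and $\widehat M$ is singular is at most $Ce^{-cm}$.
\end{proposition}

\begin{proof}
Condition on the entry joining the two deleted indices, and let $p$ be the conditional probability in question.
Restrict the two deleted columns to $V$ and call them $x$ and $y$.
Here $x$ is spread on $V_2$ and constant on $V_1$, and the reverse holds for $y$.
For vectors or matrices, write $\langle X,Y\rangle=X^\intercal M^{-1}Y$.
The $2\times2$ matrix $\widehat M/V$ is singular exactly when
\begin{equation}\label{eq:quartic}
f(x)g(y)=\ell(x,y)^2,
\end{equation}
where $f(x)=a_1-\langle x,x\rangle$, $g(y)=a_2-\langle y,y\rangle$, and $\ell(x,y)=a_3-\langle x,y\rangle$ for constants $a_1,a_2,a_3$.

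Fix sets $J_i\subseteq V_i$ of size $\lfloor\varepsilon m/2\rfloor$.
Write $x=x'+x''$ and $y=y'+y''$, where $x''$ is the part of $x$ on $J_2$ and $y''$ is the part of $y$ on $J_1$.
Take four independent copies of each of these four vectors, indexed by $0,1,2,3$.
Call the vectors $x_i'+x_j''$ and $y_i'+y_j''$ \emph{grid points}.
Four applications of Jensen's inequality show that, with probability at least $p^{256}$, the matrix $M$ is invertible and \eqref{eq:quartic} holds for all $256$ pairs of grid points.

Define a vector and three matrices with three columns by
\[
d=x_1''-x_0'',\qquad X=[x_i'-x_0']_{i=1}^3,\qquad Z=[y_i'-y_0']_{i=1}^3,\qquad Y=[y_i''-y_0'']_{i=1}^3,
\]
and let $X_1$ be the first column of $X$.
Except with probability $Ce^{-cm}$, the invertibility of $M$ implies that
\begin{itemize}
\item[(a)] $\langle X+Z,Y\rangle$ has rank $3$, and
\item[(b)] $\langle X_1+y,d\rangle\ne0$ for all $16$ grid points $y$.
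\end{itemize}
Indeed, $Y$ has rank $3$ and $d\ne0$ except with probability $Ce^{-cm}$, by Lemma \ref{lem:odl} applied given $y_0''$ and $x_0''$.
Given $x_0'$ and $y_0'$, the entries of $X+Z$ are independent, and they are spread outside $J_1\cup J_2$.
The entries of $X_1+y$ are independent, and they are spread outside $J_2$.
Moreover, $X+Z$ is independent of $(M,Y)$, and $X_1+y$ is independent of $(M,d)$.
Thus (a) and (b) follow from Proposition \ref{prop:inverse} with $t=3$ and $t=1$.

It remains to show that (a) and (b) prevent \eqref{eq:quartic} from holding on the whole grid, for then $p^{256}\le Ce^{-cm}$.
Suppose that it does hold.
Taking mixed second differences in $(x',x'')$, and separately in $(y',y'')$, gives
\begin{align}
-g(y)\,\langle X,d\rangle&=\langle X,y\rangle\langle y,d\rangle,\label{eq:dx}\\
-f(x)\,\langle Z,Y\rangle&=\langle Z,x\rangle\langle x,Y\rangle\label{eq:dy}
\end{align}
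for all grid points $x$ and $y$.

We claim that $\langle X,y\rangle$ is a multiple of $\langle X,d\rangle$ for every grid point $y$.
If $\langle y,d\rangle\ne0$, this follows from \eqref{eq:dx}.
If $\langle y,d\rangle=0$, then $\langle X,d\rangle\ne0$ by (b), so $g(y)=0$ by \eqref{eq:dx}.
Then $\ell(x,y)=0$ for every grid point $x$, and taking differences gives $\langle X,y\rangle=0$.
This proves the claim, and hence $\langle X,Y\rangle$ has rank at most $1$.

If $f$ vanished at every grid point, so would $\ell$.
Taking differences would give $\langle X,d\rangle=0$ and $\langle y,d\rangle=0$, contrary to (b).
So $f(x)\ne0$ for some grid point $x$, and \eqref{eq:dy} shows that $\langle Z,Y\rangle$ has rank at most $1$.
Thus $\langle X+Z,Y\rangle$ has rank at most $2$, contrary to (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block} for symmetric matrices]
First consider $m=2$.
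The determinant is a polynomial of degree at most $4$ in the four random entries $\xi_e$, and their product has coefficient $-2$.
Take the alternating sum of its $16$ values obtained by replacing some of the entries with independent copies $\xi_e'$.
This sum is $-2\prod_e(\xi_e-\xi_e')$, which is nonzero with probability at least $\delta^4$.
Hence a symmetric $K_{2,2}$-random matrix is invertible with probability at least $\delta^4/16$.

For general $m$, suppose that $M$ is singular.
Let $S$ be a maximal balanced set with $M[S]$ invertible, where the empty matrix counts as invertible.
Then $S$ omits $r\ge1$ indices from each side.
We take a union bound over $S$, using a small constant $\tau\in(0,1/2)$.

If $r\le\tau m$, add to $S$ the first omitted index from each side.
The resulting submatrix is singular.
For fixed $S$, Proposition \ref{prop:step} bounds the probability of this by $Ce^{-cm}$, with $c$ independent of $\tau$.
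Choose $\tau$ so that there are at most $e^{cm/2}$ such sets $S$.

If $r>\tau m$, form $\lfloor r/2\rfloor$ disjoint pairs of omitted indices on each side.
One pair from each side determines a $K_{2,2}$-random principal block of $M/S$, which is singular by maximality.
For fixed $S$ and given the rows in $S$, these blocks are independent, since they use disjoint sets of edges.
This case therefore contributes at most $4^m(1-\delta^4/16)^{\lfloor\tau m/2\rfloor^2}\le Ce^{-cm}$.
\end{proof}

\section{Polymatrix Games}\label{sec:games}

We start with the qualitative condition for uniqueness on a network.
It is the classical correspondence between generic determinants and matchings; see Tutte \cite{Tutte} for the skew-symmetric case.
Call $(\Gamma,k)$ \emph{feasible} for zero-sum games if $\Gamma[k]$ has a perfect matching.
Call it feasible for coordination and general games if the vertices of $\Gamma[k]$ can be covered by vertex-disjoint edges and odd cycles.

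\begin{proposition}\label{prop:feasible}
If $(\Gamma,k)$ is not feasible for a class, then no game of that class on $\Gamma$ has a unique Nash equilibrium.
If it is feasible and the free entries are independent and atomless, then there is a unique Nash equilibrium with probability one.
\end{proposition}

\begin{proof}
A nonzero term in the Leibniz expansion of $\det A$ covers $\Gamma[k]$ by disjoint edges and cycles, and each even cycle can be replaced by a matching.
If $A$ is skew-symmetric and invertible, a nonzero term of its Pfaffian gives a perfect matching.
Conversely, the adjacency matrix of a cover, signed in the zero-sum case, is invertible: each edge contributes a factor $\pm1$ to the determinant, and each odd cycle a factor $2$.
So $\det A$ is a nonzero polynomial in the free entries.
By Fubini's theorem, it vanishes with probability zero.
\end{proof}

The probability bounds in the next two theorems remain valid, with the same proofs, if each $A^{(ii)}$ is a constant matrix with zero diagonal and the symmetry of the class.
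We use this in Section \ref{sec:complete}.

\subsection{Coordination Games and General Games}

\begin{theorem}\label{thm:CG}
Let $(\Gamma,k)$ be feasible for coordination and general games, and let $\mathcal C$ be a vertex cover of $\Gamma$.
A random game of either class on $\Gamma$ has a unique Nash equilibrium, for every cost vector, with probability at least $1-C\sum_{i\in\mathcal C}e^{-ck_i}$.
\end{theorem}

\begin{proof}
\textbf{General games.}
Let $\Gamma'$ have a row copy and a column copy of each agent, with the row copy of $i$ joined to the column copy of $j$ when $ij$ is an edge of $\Gamma$.
The matrix $\left[\begin{smallmatrix}0&A\\-A^\intercal&0\end{smallmatrix}\right]$ is random on the coordinate graph of $\Gamma'$.
A cover by edges and odd cycles defines a permutation sending each coordinate to a neighbor, and hence a perfect matching of that graph.
Apply Proposition \ref{prop:tiles} with the two copies of $\mathcal C$ as vertex cover.

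\textbf{Coordination games.}
Choose a cover with as few vertices on odd cycles as possible.
No cycle has a chord, since it could then be replaced by a shorter odd cycle and a matching.
No edge joins two of the cycles, since both could then be replaced by a matching.
Two coordinates of one agent have the same neighbors, so it follows that each agent has at most one coordinate on the cycles.
We may exchange this representative with any other coordinate of the same agent.

Choose the representatives one at a time.
For agents outside $\mathcal C$, no two of which are adjacent, choose them first and arbitrarily.
For an agent $i\in\mathcal C$ on a cycle, choose the first coordinate that has nonzero entries toward the representatives of its already treated cycle neighbors.
There are at most two such neighbors, and these entries have not been consulted before.
So the choice fails with probability at most $(1-\delta^2)^{k_i}$.

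Let $S$ be the set of representatives.
The determinant of $A[S]$ is the product, over the cycles, of twice the product of the entries along the cycle.
It is therefore nonzero.
We have consulted only rows in $S$.
Given those rows, $A/S$ is $\Gamma[k']$-random, where $k_i'\ge k_i-1$ and $\Gamma[k']$ has a perfect matching.
Proposition \ref{prop:tiles}, whose proof allows $k_i'=0$, completes the argument.
\end{proof}

\subsection{Zero-Sum Games}

\begin{theorem}\label{thm:ZS}
Let $(\Gamma,k)$ be feasible for zero-sum games, and let $\mathcal C$ be a vertex cover of $\Gamma$.
A random zero-sum game on $\Gamma$ has a unique Nash equilibrium, for every cost vector, with probability at least $1-C\sum_{i\in\mathcal C}e^{-ck_i}$.
\end{theorem}

\begin{proof}
The matrix $A$ is skew-symmetric and $\Gamma[k]$-random, so Proposition \ref{prop:tiles} applies.
\end{proof}

Theorems \ref{thm:CG} and \ref{thm:ZS} give the right order of the dimension needed on networks of bounded degree.
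Suppose that $\Gamma$ has maximum degree $\Delta$, that every $k_i$ equals $d$, and that each free entry is zero with probability $1-\delta$.
There are at least $n/(\Delta+1)$ pairwise nonadjacent agents.
Their first rows vanish independently, each with probability at least $(1-\delta)^{\Delta d}$.
The probability of a unique equilibrium is thus at most
\[
\exp\Bigl(-\frac{n(1-\delta)^{\Delta d}}{\Delta+1}\Bigr).
\]
For fixed $\Delta$, this tends to zero if $d$ is at most a small multiple of $\log n$.
If $d$ is at least a large multiple of $\log n$, our theorems show that the probability tends to one for all feasible $(\Gamma,k)$.

\subsection{Games in Which All Agents Interact}\label{sec:complete}

We return to the setting of \cite{Bailey}.
Here no lower bound on the individual dimensions is needed.

\begin{theorem}\label{thm:complete}
Consider a random zero-sum, coordination, or general game on the complete network.
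Suppose that
\begin{itemize}
\item $k_i\le K/2$ for all $i\in[n]$, and
\item $K$ is even if the game is zero-sum.
\end{itemize}
Then the game has a unique Nash equilibrium, for every cost vector, with probability at least $1-Ce^{-cK}$, where $c,C>0$ depend only on $\delta$.
The probability is one if the free entries are atomless.
If either condition fails, no game in the class has a unique Nash equilibrium.
\end{theorem}

\begin{proof}
The last sentence is \cite[Propositions 1 and 2]{Bailey}.
Assume that the conditions hold.
Start with each agent in a separate group, and merge the two groups of smallest total dimension as long as there are at least four groups.
Every group keeps dimension at most $K/2$.
We finish with dimensions $K/2\ge d_1\ge d_2\ge d_3\ge0$, and so $d_2\ge K/4$.

Condition on all entries within groups, and regard the nonempty groups as the agents of a complete network.
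This network is feasible.
If $K$ is even, list the coordinates group by group and match $w$ with $w+K/2$, as in \cite{Bailey}.
If $K$ is odd, then $d_3\ge1$ and $d_1\le d_2+d_3-1$, so removing a triangle reduces to the even case.

The two largest groups form a vertex cover.
The diagonal blocks are now constant with zero diagonal, so Theorems \ref{thm:CG} and \ref{thm:ZS} bound the failure probability by $2Ce^{-cK/4}$.
The cover just constructed also shows that the original network is feasible, and the atomless case follows from Proposition \ref{prop:feasible}.
\end{proof}

The exponent cannot be improved beyond the value of $c$.
If each free entry is zero with probability $1-\delta$, then the first row of $A$ vanishes with probability at least $(1-\delta)^K$.

\section{Existence of Equilibria with Random Costs}

A game with singular $A$ has either infinitely many equilibria or none, depending on $b$.
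Even discrete randomness in the costs makes the first outcome exponentially rare.

\begin{theorem}\label{thm:costs}
Consider a random game on the complete network, and let $b$ be independent of $A$ with independent spread entries.
With probability at least $1-Ce^{-cK}$, the game has exactly one Nash equilibrium if the conditions of Theorem \ref{thm:complete} hold, and none if they do not.
\end{theorem}

\begin{proof}
Only the second case needs proof.
Suppose first that $k_i>K/2$.
If there is an equilibrium, then $b_i$ lies in the span of the $K-k_i\le k_i-1$ columns of the blocks $A^{(ij)}$, $j\ne i$.
Complete these columns and $b_i$ to a $k_i\times k_i$ matrix with further independent spread entries.
That matrix is singular, which has probability at most $e^{-ck_i}$ by Lemma \ref{lem:corank}.

Otherwise, the game is zero-sum, $K$ is odd, and every $k_i$ is at most $K/2$.
If $Ax=b$, then $b^\intercal x=0$ by skew-symmetry, so $(x,-1)$ is in the kernel of
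\[
\begin{bmatrix}A&b\\-b^\intercal&0\end{bmatrix}.
\]
This is the matrix of a random zero-sum game with one additional agent of dimension $1$.
That game satisfies the conditions of Theorem \ref{thm:complete}, so its matrix is singular with probability at most $Ce^{-cK}$.
\end{proof}

\section{Conclusions}

The conditions that make uniqueness generic in unconstrained polymatrix games also make it exponentially likely when each payoff carries a single random bit.
On a general network, the same holds under the matching condition, with the exponent governed by the dimensions of the agents in a vertex cover.
We have not determined the best constant in the exponent, and our results do not address strategy spaces with inequality constraints.

\end{document}
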